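# Mini-Batch Normalization Turns Neural Collapse into a Binary Code

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batch normalization is trained with the statistics of a random mini-batch, yet the theory of neural collapse replaces them by statistics of the whole dataset. We study the global minimizers of the actual mini-batch cross-entropy objective with unconstrained features. Above a batch size that does not depend on the dataset size, every class collapses exactly to a point. Batch noise also removes the rotational freedom of the usual simplex solution. Whenever a regular simplex with entries $\pm1$ exists in the given width, all minimizers at batch size $b$ lie within $O(1/b)$ of one, up to scale. At the smallest width, these simplices are Hadamard matrices. For every even number of classes and infinitely many widths, we identify the minimizers exactly. A complementary bound with a universal constant shows that activations are nearly binary even when the batch is much smaller than the number of classes.

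## 1 Introduction

Consider a classifier for $K$ classes of the form
$$f=\arg\max\circ\,W\circ\mathrm{BN}\circ\varphi ,$$
where $\varphi$ is an encoder with $d$ output neurons, $W$ is affine, and BN is batch normalization (Ioffe & Szegedy, 2015). During training, BN centers and rescales each neuron using the current mini-batch. The prediction for one sample therefore depends on the other $b-1$ samples.

Features of trained classifiers tend to exhibit *neural collapse* (Papyan et al., 2020). Each class shrinks to a point, these points form a regular simplex, and the classifier aligns with them. This configuration is known to be optimal under norm constraints and under normalization with full-dataset statistics. Those proofs do not cover mini-batch statistics, under which the same features are distorted differently in every batch. To our knowledge, the following question has remained open.

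*Does neural collapse minimize the mini-batch objective, and if so, which of the many collapsed configurations does it select?*

We address it for an encoder that can realize arbitrary features.

**Insight 1 (collapse survives).** For all sufficiently large $b$, the within-class variance of every global minimizer is exactly zero. The threshold is independent of the number of training samples.

**Insight 2 (neurons become binary).** The variance of a sample variance is, to leading order, proportional to the kurtosis minus one. Cross-entropy penalizes this fluctuation, so it favors neurons that take two opposite values, each on half of the classes. The full-batch objective has no such preference. Consequently, most full-batch minimizers are not limits of mini-batch minimizers.

**Overview.** Section 2 defines the model and Section 3 states the results. Section 4 covers earlier work, and Section 5 lists what remains open. Proofs are in the supplementary material.

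## 2 Preliminaries

There are $N$ samples with labels $y_n\in[K]$, where $K\ge2$ and all classes have the same size. The free variables are the features $Z\in\mathbb R^{N\times d}$, the weights $W\in\mathbb R^{K\times d}$, and a bias $\beta\in\mathbb R^K$ with zero sum. The columns $z_j$ and $w_j$ belong to neuron $j$.

For a column $v$, we write $\bar v$ for its mean and $|v|$ for its root mean square. The symbol $\operatorname{avg}$ denotes a uniform average, and $\cdot$ is the ordinary dot product. For vectors in $\mathbb R^b$ we use $\langle x,x'\rangle=\frac1b\sum_i x_ix_i'$, with norm $\|\cdot\|$, and $P$ subtracts the mean. Put
$$\kappa=\frac K{K-1},\qquad \theta=1-\frac1b,\qquad \Pi=I_K-\frac1K\mathbf 1\mathbf 1^\top .$$

### 2.1 Definitions

**Definition 1 (Mini-batch objective).** Let $b\ge2$. Draw $n_1,\dots,n_b$ independently and uniformly from $[N]$, and put $Y_i=y_{n_i}$. Let $\mathbf z_j=(Z_{n_ij})_{i\le b}$ and $\mathbf w_j=(W_{Y_ij})_{i\le b}$. The normalized activations and the logits are
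$$\hat{\mathbf z}_j=\mathsf N(\mathbf z_j)=\frac{P\mathbf z_j}{\sqrt{1+\|P\mathbf z_j\|^2}},\qquad L_i=\operatorname{avg}_j\hat z_{ij}w_j+\beta .$$
For $\lambda,\mu>0$ and $\mathrm{CE}(L,y)=-\log\operatorname{softmax}(L)_y$, define
$$\mathcal L_b(Z,W,\beta)=\mathbb E\operatorname{avg}_i\mathrm{CE}(L_i,Y_i)+\operatorname{avg}_j\Big(\frac\lambda2|w_j|^2+\frac\mu2|z_j|^2\Big).$$

Any stabilizing constant $\varepsilon>0$ in BN, any fixed common gain, and any positive decay coefficients reduce to this form by rescaling. The BN shift is absorbed into $\beta$.

The objective is continuous and coercive, so minimizers exist. They satisfy $\bar z_j=\bar w_j=0$, because centering a column changes only the penalty.

**Definition 2 (Scales).** Let $\lambda\mu<1$ and $g(t)=K/(e^t+K-1)$. The *scales of* $(\lambda,\mu)$ are the unique $t>0$ with $\lambda t/\kappa=g(t)-\sqrt{\lambda\mu}$, together with
$$g=g(t),\quad \rho=\sqrt{1-\frac{\sqrt{\lambda\mu}}{g}},\quad a=\frac{g\rho}\lambda,\quad s=\frac{\rho}{\sqrt{1-\rho^2}},\quad T=a\rho=\frac t\kappa .$$

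Here $t$ is the logit margin. The numbers $s$, $\rho$ and $a$ are the sizes of the features, the activations and the weights.

**Definition 3 (Simplex frames and codes).** Let $\mathcal V$ be the set of $V\in\mathbb R^{K\times d}$ such that

- (S1) $\bar v_j=0$ for all $j$,
- (S2) $|v_j|=1$ for all $j$,
- (S3) $VV^\top/d=\kappa\Pi$.

A *code* is a matrix in $\mathcal V$ with entries $\pm1$. Each of its columns splits the classes into two halves. A code is *complete* if all $\frac12\binom K{K/2}$ such splits occur equally often.

The rows of any $V\in\mathcal V$ form a regular simplex. Its columns form an equal-norm tight frame of $\mathbf 1^\perp$, and such frames exist for every $d\ge K-1$ (Benedetto & Fickus, 2003).

**Definition 4 (Code defect).** Let $\nu(K,d)$ be the minimum of
$$\max_{c\ne k}\Big|\operatorname{avg}_jV_{cj}V_{kj}+\frac1{K-1}\Big|$$
over all $V\in\{\pm1\}^{K\times d}$ with column sums in $\{0,\pm1\}$.

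Thus $\nu=0$ if a code exists. In general, independent random columns, Hoeffding's inequality and a union bound give $\nu\le\frac1{K(K-1)}+2\sqrt{\log K/d}$.

## 3 Analysis

### 3.1 Arbitrary batch size

We begin by writing the loss as a constant plus nonnegative terms.

**Proposition 1 (Loss decomposition).** *Let $\lambda\mu<\theta^2$ and use the scales of $(\lambda/\theta,\mu/\theta)$. If all columns are centered, then*
$$\mathcal L_b=\ell^*+\mathbb E\,\mathrm{KL}\big(\operatorname{softmax}(te_{Y_1})\,\big\|\operatorname{softmax}(L_1)\big)+\frac{gT}2\operatorname{avg}_j\mathbb E\,\Gamma_j ,$$
*where $\ell^*=\log(1+(K-1)e^{-t})+gT(1-\rho^2/2)$ and*
$$\Gamma_j=\Big\|\frac{P\mathbf w_j}a-\frac{\hat{\mathbf z}_j}\rho\Big\|^2+\frac{(\|\hat{\mathbf z}_j\|^2-\rho^2)^2}{\rho^2(1-\|\hat{\mathbf z}_j\|^2)} .$$

The same proof applies to full-batch normalization, with $\theta=1$. Call $Z$ *collapsed* if its rows depend only on the label, and in that case identify it with a $K\times d$ matrix. For $d\ge K-1$, the full-batch minimizers are then exactly
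$$\mathcal M=\{(sV,aV,0):V\in\mathcal V\}.$$
For $d=K-1$, this set contains every rotation of the simplex.

With mini-batches, $\Gamma_j$ asks neuron $j$ to have the same variance in every batch. This already forces nearly binary neurons.

**Theorem 1 (Nearly binary neurons).** *Let $\lambda\mu<\theta^2$, use the scales of $(\lambda/\theta,\mu/\theta)$, and suppose that*
$$\eta:=(1+t)\Big(\frac1b+\frac1K+b\,\nu(K,d)^2\Big)\le1 .$$
*Then every global minimizer satisfies, with $V=\operatorname{sign}(W)$ and $\operatorname{sign}(0)=1$,*
$$\operatorname{avg}_{c,j}\Big|\frac{W_{cj}}a-V_{cj}\Big|+\operatorname{avg}_j\mathbb E\Big|\frac{\hat z_{1j}}\rho-V_{Y_1j}\Big|\le\frac{C\sqrt\eta}{\rho},$$
*where $C$ is a universal constant.*

**Remark 1.** Definition 2 gives $t\le\max\{1,\log(2K/\lambda)\}$. Suppose that $\lambda$ and $\rho$ are bounded below, $K$ is large, and a code exists. Then a batch size $b\gg\log K$ suffices, even though most classes may be absent from each batch.

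### 3.2 Large batch size

Now fix $K$, $d\ge K-1$ and $\lambda\mu<1$, and use the scales of $(\lambda,\mu)$. Thresholds and implied constants may depend on $K,d,\lambda,\mu$, but **not on $N$**.

For $V$ satisfying (S1) and (S2), put $h_{kj}=V_{kj}^2-1$ and $r_{ck}=\operatorname{avg}_jh_{kj}V_{cj}v_j\in\mathbb R^K$. Define
$$\mathcal Q(V)=gT\rho^2\Big[\Big(\frac12-\frac{3\rho^2}8+\frac{t(1-g)}{2K}\Big)\operatorname{avg}_j|h_j|^2+\frac{T\rho^2}8\operatorname{avg}_{c,k}\big(|r_{ck}|^2+(1-g)\,r_{ck}(c)^2\big)\Big].$$
The quantity $|h_j|^2$ is the kurtosis of neuron $j$ minus one. Since $g,\rho<1$,
$$\mathcal Q(V)\ge\frac{gT\rho^2}8\operatorname{avg}_j|h_j|^2. \tag{1}$$
In particular, the zeros of $\mathcal Q$ on $\mathcal V$ are exactly the codes.

**Theorem 2 (Exact collapse and selection).**

- (C1) *There is $b_0$ such that, for $b\ge b_0$, every global minimizer of $\mathcal L_b$ is collapsed.*
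- (C2) *As $b\to\infty$, the global minimizers approach the set $\{(sV,aV,0):V\in\arg\min_{\mathcal V}\mathcal Q\}$.*

When codes exist, more can be said.

**Theorem 3 (Binary codes).**

- (C3) *If a $K\times d$ code exists, then for large $b$ every global minimizer is within $O(1/b)$ of $(sV,aV,0)$ for some code $V$.*
- (C4) *Let $K$ be even and let $d$ be a multiple of $\frac12\binom K{K/2}$. For every sufficiently large $b$, there are $s^*_b,a^*_b>0$ such that the global minimizers are exactly the triples $(s_b^*V,a_b^*V,0)$ with $V$ a complete code.*

In (C4), neural collapse holds exactly at finite batch size. The minimizer is unique up to permuting the neurons and flipping their signs.

**Corollary 1 (Hadamard matrices).** *Let $d=K-1$. The rescaled optimal features $Z/s$ approach $\{\pm1\}^{K\times d}$ as $b\to\infty$ if and only if a Hadamard matrix of order $K$ exists. In that case, for large $b$, the matrix $[\mathbf 1\mid\operatorname{sign}Z]$ is Hadamard at every global minimizer.*

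Indeed, for $d=K-1$, condition (S3) says that $[\mathbf 1\mid V][\mathbf 1\mid V]^\top=KI$. The claim therefore follows from (C2) and (C3).

**Proof idea for Theorems 2 and 3.** Compare a near-optimal configuration with the one obtained by replacing features with class means. Within a batch, the within-class noise can help a neuron only through its projection on a two-dimensional space. That projection carries a fraction $O(1/b)$ of the noise energy, while the penalty charges for all of it. This gives exact collapse.

The loss then depends on a batch only through its label frequencies. Noise in the batch means treats all simplex frames equally, and noise in the batch variances adds $\mathcal Q/b$. Local uniqueness and symmetrization over the classes give (C4).

## 4 Related work

The unconstrained features model is due to Mixon et al. (2020) and Fang et al. (2021). Simplex optimality for cross-entropy was proved under norm constraints or penalties by Lu & Steinerberger (2022), Graf et al. (2021) and Zhu et al. (2021). Those objectives are invariant under rotations of feature space. Graf et al. also average a contrastive loss over all batches to convert batchwise inner products into dataset-level ones. Proposition 1 uses this type of averaging, together with the usual convexity bound for cross-entropy.

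Ergen & Pilanci (2021) and Pan & Cao (2023) relate BN to neural collapse, but do not model the fluctuation of its statistics between batches. Wu et al. (2023) show that mini-batch BN distorts the optima of linear networks.

The closest work on batch noise is Luo et al. (2019). They approximate BN by population normalization plus a regularizer of order $1/b$ whose coefficient involves the kurtosis. The appearance of kurtosis is therefore not new. Our contribution is to optimize globally over the features, with error bounds that hold for arbitrary feature distributions.

Binary class codes have been imposed by design (Dietterich & Bakiri, 1995), as have fixed Hadamard classifiers (Hoffer et al., 2018). Sbailò & Ghiringhelli (2023) observe binary encodings after adding a compression loss. Here, codes arise from normalization and quadratic penalties alone.

## 5 Discussion

Mini-batch normalization preserves neural collapse for large batches and gives feature space a preferred basis. Under (C4), one bit per activation and per classifier weight, together with two scales, describes the optimum without loss.

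Some questions remain. The threshold $b_0$ is not explicit, and we do not know whether exact collapse holds below it. When no code exists, Theorem 2 reduces the selection problem to an explicit polynomial, whose minimizers we do not identify. All results concern global minimizers with balanced labels, sampling with replacement and a fixed BN gain. The preference for codes has size $1/b$ in the loss, and we make no claim about how quickly training reaches it.

# Supplementary Material

Throughout, $p\in\mathbb R^K$ is the vector of label frequencies in the batch.

## S1 Proofs for Section 3.1

In this section, $C$ denotes universal constants.

### S1.1 Proof of Proposition 1

The gradient of $\mathrm{CE}(\cdot,y)$ at $te_y$ is $-g\Pi e_y$, and its Bregman divergence is the stated KL divergence. Hence
$$\mathrm{CE}(L,y)=\log(1+(K-1)e^{-t})+gT-g\,\Pi e_y\cdot L+\mathrm{KL}.$$
The labels are uniform and $\hat{\mathbf z}_j$ has mean zero. Therefore
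$$\mathbb E\,\Pi e_{Y_1}\cdot L_1=\operatorname{avg}_j\mathbb E\langle P\mathbf w_j,\hat{\mathbf z}_j\rangle .$$

Put $x=\|\hat{\mathbf z}_j\|^2$. Averaging over batches gives
$$\theta|w_j|^2=\mathbb E\|P\mathbf w_j\|^2,\qquad \theta|z_j|^2=\mathbb E\|P\mathbf z_j\|^2=\mathbb E\frac x{1-x}.$$
The scales satisfy $\lambda/\theta=gT/a^2$ and $\mu/\theta=gT(1-\rho^2)^2/\rho^2$. Completing the square in $P\mathbf w_j$, the contribution of neuron $j$ is
$$\frac{gT}2\,\mathbb E\Big[\Big\|\frac{P\mathbf w_j}a-\frac{\hat{\mathbf z}_j}\rho\Big\|^2+\frac1{\rho^2}\Big(\frac{(1-\rho^2)^2x}{1-x}-x\Big)\Big].$$
The proposition now follows from the identity
$$\frac{(1-\rho^2)^2x}{1-x}-x=\frac{(x-\rho^2)^2}{1-x}-\rho^4. \tag{2}$$
∎

### S1.2 Proof of Theorem 1

**(Step 1)** Proposition 1 and Lemma 1 below show that every minimizer satisfies $\operatorname{avg}_j\mathbb E\Gamma_j\le C\eta/b$.

**(Step 2)** The triangle inequality and $|x-1|\le|x^2-1|$ for $x\ge0$ give
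$$(\|P\mathbf w_j/a\|-1)^2\le2\Gamma_j/\rho^2 .$$
Thus $D_j=b\,\mathbb E(\|P\mathbf w_j/a\|-1)^2$ satisfies $\operatorname{avg}_jD_j\le C\eta/\rho^2$.

**(Step 3)** Apply Lemma 2 to $X=W_{Y_1j}/a$ and average over $j$. Jensen's inequality and $\eta\ge1/b$ give the bound on the weights.

**(Step 4)** By exchangeability of the batch,
$$\mathbb E\Big|\frac{\hat z_{1j}}\rho-\frac{W_{Y_1j}}a\Big|\le\sqrt{\mathbb E\Gamma_j}+\frac{|w_j|}{a\sqrt b}.$$
Lemma 2 also gives $|w_j|/a\le\sqrt2(1+\sqrt{D_j})$. Together with Step 3, this proves the bound on the activations. ∎

### S1.3 Technical lemmas

**Lemma 1 (A binary competitor).** *Under the hypotheses of Theorem 1, $\min\mathcal L_b\le\ell^*+CgT\eta/b$.*

*Proof.* The assumption $\eta\le1$ implies $t\le b$, $t\le K$ and $t\nu\le1$. Take $V$ attaining $\nu$, and use the collapsed configuration
$$z_j=s(v_j-\bar v_j),\qquad w_j=a(v_j-\bar v_j),\qquad\beta=0.$$
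All $\bar v_j^2$ are equal, and their average is the mean entry of $VV^\top/d$. Hence $\bar v_j^2\le\nu$. Also $|\bar v_j|\le1/3$.

Let $\mathbf v_j=(V_{Y_ij})_i$, and let $m_j$ be its mean. Then
$$\mathbb Em_j^4\le C(b^{-2}+\nu^2),\qquad\mathbb Em_j^8\le C(b^{-4}+\nu^4).$$
Since $\|P\mathbf v_j\|^2=1-m_j^2$, we have
$$\hat{\mathbf z}_j/\rho=(1+\omega_j)P\mathbf v_j,\qquad 0\le\omega_j:=(1-\rho^2m_j^2)^{-1/2}-1\le\frac{m_j^2}{\sqrt{1-m_j^2}}.$$
Substitution gives
$$\Gamma_j=\omega_j^2(1-m_j^2)+\frac{\rho^2m_j^4}{1+s^2(1-m_j^2)}\le2m_j^4 .$$
This bounds the last term in Proposition 1 as required.

For the KL term, condition on $Y_1=y$ and put $\Delta_k=L_1(k)-L_1(y)+t$ for $k\ne y$. Using $\log(1+x)\le x$,
$$\mathrm{KL}\le\frac gK\sum_{k\ne y}(e^{\Delta_k}-1-\Delta_k)\le\frac g{2K}\sum_{k\ne y}\Delta_k^2e^{\max(\Delta_k,0)}. \tag{3}$$
The matrix $VV^\top/d$ differs from $\kappa\Pi$ by at most $\nu$ in each entry. Therefore
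$$|\Delta_k-t(p_y-p_k)+q_k|\le4t\nu,\qquad q_k=T\operatorname{avg}_j\omega_j(V_{yj}-m_j)(V_{yj}-V_{kj}).$$
Each summand of $q_k$ is nonnegative, so $\Delta_k\le tp_y+4$. Moreover,
$$\mathbb Ee^{2tp_y}\le\exp\Big(\frac{2t}b+\frac bK(e^{2t/b}-1)\Big)\le C .$$

It remains to bound fourth moments. The variable $b(p_y-p_k)-1$ is a sum of $b-1$ independent symmetric variables in $\{0,\pm1\}$, each nonzero with probability $2/K$. Thus
$$\mathbb E(p_y-p_k)^4\le C\big(b^{-2}+(bK)^{-1}\big)^2 .$$
Now average over $y$. Jensen's inequality and exchangeability give
$$\mathbb E\max_kq_k^4\le16t^4\operatorname{avg}_j\mathbb E\big[\omega_j^4(1-m_j^2)(1+3m_j^2)\big].$$
The bracket vanishes if $|m_j|=1$. Otherwise it is at most $4m_j^8/(1-m_j^2)$, and $1-m_j^2\ge2/b$. Hoeffding's inequality gives $\mathbb P(|m_j|>1/2)\le2e^{-b/72}$. The expectation of the bracket is therefore at most $C(b^{-4}+\nu^4)$.

Cauchy–Schwarz in (3) now yields
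$$\mathbb E\,\mathrm{KL}\le Cgt^2\big(b^{-2}+(bK)^{-1}+\nu^2\big).$$
Since $t\le2T$, the lemma follows. ∎

**Lemma 2 (A stable sample variance forces two values).** *Let $X$ be centered with finite variance, and let $\mathbf X$ consist of $b\ge2$ independent copies. Put $D=b\,\mathbb E(\|P\mathbf X\|-1)^2$. Then*
$$\sqrt{\mathbb EX^2}\le\sqrt2(1+\sqrt D),\qquad\mathbb E\big||X|-1\big|\le C(\sqrt D+b^{-1/2}).$$

*Proof.* The first bound follows from $\mathbb E\|P\mathbf X\|^2=\theta\,\mathbb EX^2$. It implies the second when $D\ge1$.

Suppose $D\le1$. Put $U_i=X_i^2-1$, with sample mean $\bar U$. Since $\bar U=\|P\mathbf X\|^2-1+\bar{\mathbf X}^2$, Cauchy–Schwarz gives
$$\mathbb E|\bar U|\le3\sqrt{D/b}+8/b .$$
For independent copies $U_i'$, symmetrization and Khintchine's inequality give
$$2b\,\mathbb E|\bar U|\ge\mathbb E\Big|\sum_i(U_i-U_i')\Big|\ge\frac1C\,\mathbb E\Big(\sum_i(U_i-U_i')^2\Big)^{1/2}\ge\frac{\sqrt b}C\,\mathbb E|U_1-\mathbb EU_1| .$$
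To conclude, use $|\mathbb EU_1|\le\mathbb E|\bar U|$ and $\big||X_1|-1\big|\le|U_1|$. ∎

## S2 Proofs for Section 3.2

Constants $c_0,C>0$ may now depend on $K,d,\lambda,\mu$ and may change from line to line.

### S2.1 Definitions

Let $\mathcal X$ be the Euclidean space of collapsed triples $x=(Z,W,\beta)$ with centered columns, with norm $\|\cdot\|_F$. Permutations of the classes and signed permutations of the neurons act isometrically on $\mathcal X$ and preserve $\mathcal L_b$. We call these maps *symmetries*.

Let $\mathcal N\subset\mathcal X$ consist of the points within a small fixed distance of $\mathcal M$. For $x\in\mathcal N$, let $V_x$ have columns $z_j/|z_j|$, and let $h$ be the matrix associated with $V_x$ in Section 3.2.

Lemma 5 below supplies numbers $s_b=s+O(1/b)$ and $a_b=a+O(1/b)$ that do not depend on $d$. Put $x_V=(s_bV,a_bV,0)$ and
$$E(x)=\|V_xV_x^\top/d-\kappa\Pi\|_F+\|Z-s_bV_x\|_F+\|W-a_bV_x\|_F+\|\beta\|_F .$$

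### S2.2 Proof of Theorem 2

**(Step 1)** By Lemma 3, replacing the features of a minimizer with their class means gives a point whose distance to $\mathcal M$ tends to zero. By Lemma 4, this replacement strictly lowers the loss for large $b$, unless the minimizer was already collapsed. This proves (C1).

**(Step 2)** Lemma 6 gives $\mathcal L_b=\ell_b+J_b+R_b$ on $\mathcal N$, where $\ell_b$ is a constant, $R_b=O(b^{-2})$, and
$$J_b(x)\ge c_0E(x)^2+\frac{\mathcal Q(V_x)}b-\frac{C\|h\|_F^2}{b^2}, \tag{4}$$
$$J_b(x_V)=\frac{\mathcal Q(V)}b+O\Big(\frac{\|h\|_F^2}{b^2}\Big)\qquad(V\in\mathcal V). \tag{5}$$

**(Step 3)** Compare a minimizer $x$ with $x_V$ for $V\in\arg\min_{\mathcal V}\mathcal Q$. This gives $\mathcal Q(V_x)\le\min_{\mathcal V}\mathcal Q+O(1/b)$. Step 1, compactness and continuity of $\mathcal Q$ imply (C2). ∎

### S2.3 Proof of Theorem 3

**(Step 1) The rate.** Let $V$ be a code, and let $\mathcal B_V\subset\mathcal N$ be a closed ball of small fixed radius around $x_V$. On this ball, $V_x$ has the same signs as $V$, so $\|V_x-V\|_F\le\|h\|_F$. By (1), (4) and (5), for large $b$,
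$$J_b(x_V)=0,\qquad J_b(x)\ge c_0E(x)^2+\frac{c_0}b\|x-x_V\|_F^2\quad\text{on }\mathcal B_V. \tag{6}$$
By (C2), every global minimizer $x$ lies in one of these finitely many balls. Lemma 6 gives $\nabla R_b=O(b^{-2})$. Therefore
$$\frac{c_0}b\|x-x_V\|_F^2\le Cb^{-2}\|x-x_V\|_F ,$$
which proves (C3).

**(Step 2) Symmetric codes.** Suppose that the symmetries fixing a code $V$ act transitively on the positions $(c,j)$. Their common fixed space is $\mathcal F=\{(s'V,a'V,0):s',a'\in\mathbb R\}$. We show that $\mathcal L_b$ has a unique minimizer on $\mathcal B_V$, and that it lies in $\mathcal F$.

Invariance gives $\nabla R_b(x_V)\in\mathcal F$. Furthermore,
$$\frac1Kv_j\cdot(z_j-s_bv_j)=\frac{|z_j|^2-s_b^2-|z_j-s_bv_j|^2}{2s_b}=O\big(E(x)+\|x-x_V\|_F^2\big),$$
and the same estimate holds for $w_j$. Taylor's theorem therefore gives
$$|R_b(x)-R_b(x_V)|\le Cb^{-2}\big(E(x)+\|x-x_V\|_F^2\big).$$
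Combine this with (6) and the bound $Cb^{-2}E-c_0E^2\le O(b^{-4})$. It follows that every minimizer on $\mathcal B_V$ is within $O(b^{-3/2})$ of $x_V$.

By (6), $\nabla^2J_b(x_V)\succeq(2c_0/b)I$. The third derivatives of $J_b$ are bounded, and $\nabla^2R_b=O(b^{-2})$. Hence $\mathcal L_b$ is strictly convex within distance $O(b^{-3/2})$ of $x_V$, for large $b$. The minimizer is thus unique. It is then fixed by the symmetries of $V$, so it lies in $\mathcal F$.

**(Step 3) Symmetrization.** Assume the hypotheses of (C4). A complete code exists: a sign matrix using all splits equally often satisfies (S3) by symmetry. Let $x$ be a global minimizer, within $O(1/b)$ of $x_V$ for a code $V$.

Build a configuration $x'$ of width $dK!$ by concatenating the neurons of all $K!$ class permutations of $x$, with bias zero. Its penalty equals that of $x$. Its logits are the average of the logits of the permuted configurations. By convexity,
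$$\mathcal L_b(x')\le\mathcal L_b(x). \tag{7}$$

The corresponding concatenation $V'$ contains every balanced sign vector equally often. Class permutations act transitively on pairs consisting of a class and a balanced split. Columns with the same split can be exchanged by signed permutations. So Step 2 applies to $V'$ at width $dK!$, and $x'\in\mathcal B_{V'}$ for large $b$.

Let $x''=(s_b^*V',a_b^*V',0)$ be the unique minimizer on that ball. These scales do not depend on $x$, since $V'$ is determined up to column order. Any complete code of width $d$, with these scales, has the same loss as $x''$. Hence
$$\mathcal L_b(x)\le\mathcal L_b(x'')\le\mathcal L_b(x')\le\mathcal L_b(x).$$
Thus all complete codes are optimal and $x'=x''$. In particular, $Z=s_b^*V$ and $W=a_b^*V$.

**(Step 4) Completeness.** Equality holds in (7), and cross-entropy is strictly convex on zero-sum logits. So $x$ and $x''$ have identical logits in every batch. Averaging the logits over a batch gives $\beta=0$.

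Suppose that $V$ is incomplete for infinitely many $b$, and pass to a subsequence on which $V$ is fixed. For each split $\pm v$, let $\alpha_v$ be its frequency in $V$ minus its frequency in $V'$. Equate the batch averages of the correct-class logits and let $b\to\infty$. The attainable label frequencies become dense, so for every probability vector $p$,
$$\sum_{\pm v}\alpha_v\psi(p\cdot v)=0,\qquad\psi(m)=\frac{1-m^2}{\sqrt{1+s^2(1-m^2)}} .$$
The function $\psi$ is even, analytic at zero, and not a polynomial. Expanding at the uniform vector gives $\sum\alpha_v(\delta\cdot v)^{2n}=0$ for infinitely many $n$ and all zero-sum $\delta$.

For a split $\pm v_0$, choose $\delta=v_0/K$ and let $n\to\infty$. This gives $\alpha_{v_0}=0$. So $V$ is complete, a contradiction. ∎

### S2.4 Technical lemmas

For an arbitrary configuration $x$, let $x^\circ=(Z^\circ,W,\beta)$ be obtained by replacing the features with their class means.

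**Lemma 3 (Approximate collapse).** *If $x$ minimizes $\mathcal L_b$, then $\operatorname{dist}(x^\circ,\mathcal M)\to0$ as $b\to\infty$, uniformly in $N$.*

*Proof.* Take any sequence of minimizers with $b\to\infty$ and arbitrary dataset sizes. Their losses are at most $\log K$, so $|w_j|$ and $|z_j|$ are bounded. Along a subsequence, $W\to aV$ for some $V$ with centered columns.

The scales in Proposition 1 converge to those of $(\lambda,\mu)$. At any point of $\mathcal M$, the law of large numbers gives $\mathcal L_b-\ell^*\to0$. Hence $\mathbb E\,\mathrm{KL}\to0$ and $\mathbb E\Gamma_j\to0$ at the minimizers.

The second limit gives $|v_j|=1$. It also gives $\hat z_{1j}-\rho V_{Y_1j}\to0$ and $\|P\mathbf z_j\|\to s$ in probability. The KL limit then implies, for each class $c$,
$$TVV^\top e_c/d+\beta-t\Pi e_c\to0 .$$
Averaging over $c$ shows that $\beta\to0$, and therefore $V\in\mathcal V$.

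The batch mean of $\mathbf z_j$ has variance $O(1/b)$. Undoing the normalization thus gives $Z_{n_1j}-sV_{Y_1j}\to0$ in probability. These variables are bounded in $L^2$, so they also converge in $L^1$. Hence $Z^\circ\to sV$. ∎

**Lemma 4 (Removing within-class noise).** *If $x^\circ$ is sufficiently close to $\mathcal M$, then*
$$\mathcal L_b(x)-\mathcal L_b(x^\circ)\ge\Big(\frac\mu2-\frac Cb\Big)\operatorname{avg}_j\tau_j,\qquad\tau_j=|z_j-z_j^\circ|^2 .$$

*Proof.* Let $L_i^\circ$ be the logits of $x^\circ$. Define
$$G_{ij}=(e_{Y_i}-\operatorname{softmax}L_i^\circ)\cdot w_j,\qquad\phi_j(\mathbf z)=\langle G_j,\mathsf N(\mathbf z)\rangle .$$
The vector $G_j$ has bounded entries and depends only on the batch labels. Convexity of cross-entropy gives
$$\mathcal L_b(x)-\mathcal L_b(x^\circ)\ge\operatorname{avg}_j\Big(\frac\mu2\tau_j-\mathbb E\big[\phi_j(\mathbf z_j)-\phi_j(\mathbf z_j^\circ)\big]\Big).$$
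It suffices to bound the expectation by $C\tau_j/b$.

Drop the index $j$ and condition on the labels. The entries of $\xi=\mathbf z-\mathbf z^\circ$ are independent and centered, with variances at most $K\tau$. The map $u\mapsto u/\sqrt{1+\|u\|^2}$ has a second derivative bounded independently of the dimension. Therefore
$$\mathbb E\phi(\mathbf z^\circ+\zeta)-\phi(\mathbf z^\circ)\le C\,\mathbb E\|\zeta\|^2\quad\text{whenever }\mathbb E\zeta=0. \tag{8}$$

Put $A=\langle G,P\mathbf z^\circ\rangle$. This is a continuous function of $(x^\circ,p)$, equal to $gas$ when $x^\circ\in\mathcal M$ and $p$ is uniform. By Chebyshev's inequality, the label event $A<gas/2$ has probability $O(1/b)$. Applying (8) with $\zeta=\xi$ shows that it contributes at most $C\tau/b$.

Now suppose $A\ge gas/2$. Let $P_2$ be the orthogonal projection on the span of $PG$ and $P\mathbf z^\circ$. Then $\mathbb E\|P_2\xi\|^2\le2K\tau/b$. With $\alpha=\langle G,P_2\xi\rangle$,
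$$\phi(\mathbf z)=\frac{A+\alpha}{\sqrt{1+\|P\mathbf z^\circ+P_2\xi\|^2+\|(P-P_2)\xi\|^2}}\le\phi(\mathbf z^\circ+P_2\xi)+\max\{-A-\alpha,0\}.$$
The last term is at most $\alpha^2/(4A)\le C\|P_2\xi\|^2$. Apply (8) with $\zeta=P_2\xi$ to finish. ∎

On $\mathcal X$, let $\mathcal L_b^{\rm m}$ be the objective in which each batch variance $\|P\mathbf z_j\|^2$ is replaced by its expectation $\theta|z_j|^2$. The batch means remain random.

**Lemma 5 (Noise in the means).** *For large $b$ there are $\ell_b$, $s_b=s+O(1/b)$ and $a_b=a+O(1/b)$, independent of $d$, such that $\mathcal L_b^{\rm m}(x_V)=\ell_b$ for all $V\in\mathcal V$, and*
$$\mathcal L_b^{\rm m}(x)\ge\ell_b+c_0E(x)^2\quad\text{on }\mathcal N.$$

*Proof.* Put $u_j=z_j/\sqrt{1+\theta|z_j|^2}$ and $M=\operatorname{avg}_ju_jw_j^\top$. This matrix has zero row and column sums. The data term is
$$\Phi_b(M,\beta)=\mathbb E\sum_cp_c\,\mathrm{CE}\big(M^\top(e_c-p)+\beta,\,c\big).$$
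On compact sets, it differs by $O(1/b)$ in $C^2$ from the same expression with uniform $p$. That expression has a positive definite Hessian on doubly centered $M$ and centered $\beta$. So $\Phi_b$ is uniformly strongly convex on bounded sets, for large $b$.

By class symmetry, its gradient at $(t'\Pi,0)$ has the form $(-g_b(t')\Pi/K,0)$, with $g_b(t')=g(t')+O(1/b)$. Choose $t_b=t+O(1/b)$ solving
$$\lambda\theta t_b/\kappa=g_b(t_b)-\sqrt{\lambda\mu},$$
and set
$$\gamma=g_b(t_b),\quad\rho_b^2=1-\frac{\sqrt{\lambda\mu}}\gamma,\quad s_b=\frac{\rho_b}{\sqrt{\theta(1-\rho_b^2)}},\quad a_b=\frac{\gamma\rho_b}{\lambda\sqrt\theta}.$$

Let $B$ be the Bregman divergence of $\Phi_b$ from $(t_b\Pi,0)$. Completing the square and applying (2) with $\rho_b$ gives, for a constant $\ell_b$,
$$\mathcal L_b^{\rm m}=\ell_b+B+\operatorname{avg}_j\Big[\frac\lambda2\Big|w_j-\frac\gamma\lambda u_j\Big|^2+\frac{\gamma^2}{2\lambda\theta}\frac{(\theta|u_j|^2-\rho_b^2)^2}{1-\theta|u_j|^2}\Big].$$
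All terms after $\ell_b$ vanish at $x_V$.

On $\mathcal N$, the last two terms control the squares of $\|Z-s_bV_x\|_F$ and $\|W-a_bV_x\|_F$. Up to errors of the order of these two norms, $M=(t_b/\kappa)V_xV_x^\top/d$. Finally, $B\ge c_0(\|M-t_b\Pi\|_F^2+\|\beta\|_F^2)$ controls the remaining terms of $E(x)^2$. ∎

**Lemma 6 (Noise in the variances).** *On $\mathcal N$ we have $\mathcal L_b=\ell_b+J_b+R_b$, where $J_b$ and $R_b$ are smooth and invariant under symmetries. The function $R_b$ is $O(b^{-2})$ in $C^2$, the third derivatives of $J_b$ are $O(1)$, and (4) and (5) hold.*

*Proof.* Write $\delta=p-\mathbf 1/K$. Neuron $j$ has batch mean $\delta\cdot z_j$ and batch variance $|z_j|^2(1+\sigma_j)$, where
$$\sigma_j=\delta\cdot h_j-(\delta\cdot v_j)^2$$
and $v_j$ is a column of $V_x$. In $\mathcal L_b^{\rm m}$, the variable $\sigma_j$ is replaced by its mean $-1/b$.

Let $\Psi(x,\delta,\sigma)$ be the batch loss, with $\delta$ and $\sigma$ treated as separate arguments. It is smooth on a neighborhood of the relevant compact set, because the normalizing denominators are at least one there.

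We have $\mathbb E\delta=0$ and $\mathbb E\delta\delta^\top=\Pi/(Kb)$. The third moments of $\delta$ and its fourth absolute moments are $O(b^{-2})$. Expand both objectives at $\delta=\sigma=0$. The terms linear in $\sigma$ cancel, as do those quadratic in $\delta$ alone. Thus
$$\mathcal L_b=\mathcal L_b^{\rm m}+\frac{\mathcal A(x)}b+R_b(x),$$
where $\mathcal A(x)/b$ is the expectation of the $\delta\sigma$ and $\sigma\sigma$ terms of $\Psi$, evaluated at $\sigma_j=\delta\cdot h_j$. Applying the same expansion to derivatives in $x$ shows that $R_b=O(b^{-2})$ in $C^2$.

Set $J_b=\mathcal L_b^{\rm m}-\ell_b+\mathcal A/b$. Invariance and the bound on third derivatives follow from the construction.

We first compute $\mathcal A$ at $(sV,aV,0)\in\mathcal M$. The logits of class $c$ are
$$T\operatorname{avg}_j(V_{cj}-\delta\cdot v_j)\Big(1-\frac{\rho^2}2\sigma_j+\frac{3\rho^4}8\sigma_j^2+\cdots\Big)v_j .$$
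Their constant term is $t\Pi e_c$, and their linear term is $-t\delta-\frac{T\rho^2}2\operatorname{avg}_j\sigma_jV_{cj}v_j$. On zero-sum vectors, the gradient and Hessian of $\mathrm{CE}(\cdot,c)$ at $t\Pi e_c$ are
$$u\mapsto-gu_c,\qquad H_c(u,u')=\frac gK\,u\cdot u'+g(1-g)u_cu'_c .$$
Weight class $c$ by $1/K+\delta_c$, and use $\sum_cV_{cj}=0$ and $\sum_c\delta_cV_{cj}^2=\delta\cdot h_j$. The surviving $\delta\sigma$ and $\sigma\sigma$ terms are listed below.

| Source | Term |
|---|---|
| Class weights and gradient | $\frac{gT\rho^2}2\operatorname{avg}_j\sigma_j\,(\delta\cdot h_j)$ |
| Gradient and second-order logits | $-\frac{3gT\rho^4}8\operatorname{avg}_j\sigma_j^2$ |
| Hessian, mixed term | $\frac{gT\rho^2}2\frac{t(1-g)}K\operatorname{avg}_j\sigma_j\,(\delta\cdot h_j)$ |
| Hessian, variance term | $\frac{T^2\rho^4}8\operatorname{avg}_cH_c(f_c,f_c)$, where $f_c=\operatorname{avg}_j\sigma_jV_{cj}v_j$ |

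Substitute $\sigma_j=\delta\cdot h_j$ and use $\mathbb E\sigma_j\sigma_l=b^{-1}\operatorname{avg}_kh_{kj}h_{kl}$. The sum is $\mathcal Q(V)/b$, so $\mathcal A=\mathcal Q$ on $\mathcal M$.

This calculation used (S1), (S2), (S3) and $x=(sV,aV,0)$. For general $x\in\mathcal N$ and $V=V_x$, the first two relations hold exactly. The other two hold up to $O(E(x)+1/b)$. The Taylor coefficients therefore differ from those in the table by $O(E(x)+1/b)$.

For the $1/b$ part of this error we need a slightly finer bound. The table remains exact when $(s,a)$ is replaced by $(s_b,a_b)$, provided that $\rho,T,t,g$ are recomputed from $\rho=s_b/\sqrt{1+s_b^2}$, $T=a_b\rho$, $t=\kappa T$ and $g=g(t)$. The resulting expression is quadratic in $h$, with coefficients within $O(1/b)$ of those of $\mathcal Q$. The remaining coefficient errors are $O(E(x))$, and each multiplies at least one factor of $h$. Hence
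$$\mathcal A(x)=\mathcal Q(V_x)+O\big(E(x)\|h\|_F+\|h\|_F^2/b\big).$$

Since $E(x_V)=0$, this gives (5). For (4), combine it with Lemma 5 and
$$\frac{CE\|h\|_F}b\le\frac{c_0}2E^2+\frac{C^2\|h\|_F^2}{2c_0b^2}.$$
∎
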